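# Sharp last-iterate rates of ALG2 for Monge's problem with a Hölder continuous Finsler cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

The augmented Lagrangian algorithm ALG2 for Monge's problem with a Finsler cost looks for a saddle point which need not exist, even for smooth marginals. We study it in a bounded Lipschitz domain of $\mathbb R^d$, $d\ge2$, with a fixed penalty parameter and without averaging. For every continuous metric and all probability measures, the cluster points of the iterates are minimal flows and Kantorovich potentials. If the metric is $\alpha$-Hölder in space, the cost of the $k$-th flow is within $Ck^{-\alpha/(\alpha+d-1)}$ of the optimum, and this exponent is optimal. For $P_1$ finite elements the same bound holds uniformly in the mesh, up to the discretization error, provided the data are square integrable or the starting point is suitably chosen. The main tool is a comparison theorem in Hilbert spaces. For a sum of two convex functions which is bounded below, one of them being Lipschitz, Douglas–Rachford splitting stays within $O(k^{1/4})$ of the proximal point algorithm and has nearly the same values, even when both sequences go to infinity.

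**Keywords:** Monge's problem, Finsler distance, augmented Lagrangian, Douglas–Rachford splitting, last iterate.

**MS Classification:** 49Q22, 65K10, 90C25.

## 1 Introduction

Let $\Omega$ be a bounded connected Lipschitz domain of $\mathbb R^d$, $d\ge2$, and let $f^-$, $f^+$ be probability measures on $\overline\Omega$. We consider the transport cost

$$\mathrm{MK}:=\min_{\pi\in\Pi(f^-,f^+)}\int_{\overline\Omega\times\overline\Omega}d_L(x,y)\,\mathrm d\pi(x,y).\tag{1.1}$$

Here $\Pi(f^-,f^+)$ is the set of couplings, and $d_L(x,y)$ is the least value of $\int_0^1L(\gamma,\dot\gamma)\,\mathrm dt$ among curves joining $x$ to $y$ in $\overline\Omega$. The function $L$ is continuous on $\overline\Omega\times\mathbb R^d$ and each $L(x,\cdot)$ is a norm, so that for some $\Lambda\ge1$

$$\Lambda^{-1}|v|\le L(x,v)\le\Lambda|v|.\tag{1.2}$$

Following [4] and [5], Benamou, Carlier and Hatchi [6] compute (1.1) by applying the algorithm ALG2 of Fortin and Glowinski [11] to Beckmann's minimal flow problem [3] and its dual. An iteration costs one Poisson equation and one pointwise projection. They point out that their Lagrangian may have no saddle point, because a minimal flow is a priori only a measure. They therefore justify the method on a fixed mesh, where [10] applies. This does not tell whether the algorithm converges in the continuum, or how many iterations a fine mesh requires.

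We answer these questions for the algorithm as it is run in [6], that is, with a fixed parameter and no averaging. Started from zero, ALG2 is well defined for arbitrary $f^\pm$, and all its cluster points are optimal. If $L$ is $\alpha$-Hölder in $x$, $0<\alpha\le1$, the admissible flow $\tau^k$ produced at iteration $k$ satisfies

$$0\le\int_\Omega L(x,\tau^k)\,\mathrm dx-\mathrm{MK}\le Ck^{-\beta},\qquad\beta:=\frac{\alpha}{\alpha+d-1},\tag{1.3}$$

where $C$ does not depend on $f^\pm$ (Theorem 4.1). For each $\alpha$ and $d$ there is a polyhedral example with smooth marginals in which the error is at least $ck^{-\beta}$ for all $k$ (Theorem 4.2).

Behind (1.3) is a statement which holds for each individual problem. Let ALG1 denote the method of multipliers, in which every iteration solves a nonlinear degenerate elliptic problem exactly. If $\mathcal E_k$ and $\widehat{\mathcal E}_k$ are the cost errors of ALG2 and ALG1, then for every continuous $L$

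$$|\mathcal E_k-\widehat{\mathcal E}_k|\le C\Big(k^{-1/2}+k^{-1/4}\,\widehat{\mathcal E}_{\lfloor k/2\rfloor}^{\,1/2}\Big).\tag{1.4}$$

In particular, if $\widehat{\mathcal E}_k$ has exact order $k^{-b}$ with $b<1/2$, then $\mathcal E_k/\widehat{\mathcal E}_k\to1$. One Poisson equation per iteration is then asymptotically as effective as the full nonlinear problem. We prove (1.4) for Douglas–Rachford splitting in any Hilbert space, assuming that one of the two functions is Lipschitz and that their sum is bounded below (Theorem 3.3).

The continuum convergence results of Guittet [13] and of Hug, Maitre and Papadakis [15], which concern the quadratic cost, go through the existence of a saddle point. The last-iterate rates of Davis and Yin [9] assume one. The theory of Bauschke and Moursi [2] for inconsistent problems assumes one for a shifted problem. Without a saddle point, Ryu, Liu and Yin [20] show, in finite dimension and under strong duality, that the Cesàro limit and the lower limit of the values are optimal. Liu and Hu [18] obtain last-iterate bounds without attainment when one function is smooth and the step is restricted, but neither function is smooth here.

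The closest work is that of Jacobs, Léger, Li and Osher [16]. For the Euclidean cost in a cube, they obtain grid-independent upper bounds for averaged iterates, with step sizes tuned to the target accuracy. Such tuning gives a larger exponent than (1.3), and our optimality statement concerns a fixed parameter. We take from [16] the idea of measuring the difficulty of a problem by the $L^2$ norm of its almost minimal flows. Our main new ingredient is an estimate on the displacement of the iterates over long windows (Lemma 3.1). It uses the boundedness of the dual unit balls, so the dynamic quadratic problem of [4] is not covered.

Section 2 sets up the algorithm for measure data and constructs almost minimal flows. Section 3 proves the comparison theorem. Section 4 contains the rate, the examples showing that it is optimal, and the finite element estimate.

## 2 Reformulations

### 2.1 Potentials and flows

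In this section, $C$ depends only on $\Omega$ and $L$. We write $f=f^+-f^-$ and $\|\cdot\|_p$ for the $L^p(\Omega)$ norm, and we set

$$\omega(\varepsilon):=\varepsilon+\sup\{|L(x,v)-L(y,v)|:\ |v|\le1,\ |x-y|\le\varepsilon\}.$$

We say that $L$ is $\alpha$-Hölder if $\omega(\varepsilon)\le C\varepsilon^\alpha$ for $\varepsilon\le1$. Since $\Omega$ is Lipschitz and connected, $d_L(x,y)\le C|x-y|$ and $\omega(2\varepsilon)\le C\omega(\varepsilon)$.

Let $B^*(x)$ be the unit ball of the norm dual to $L(x,\cdot)$, and let $K$ be the set of measurable fields $q$ with $q(x)\in B^*(x)$ a.e. For $\sigma\in L^1(\Omega,\mathbb R^d)$, put

$$J(\sigma):=\int_\Omega L(x,\sigma)\,\mathrm dx=\sup_{q\in K}\int_\Omega\sigma\cdot q.$$

We call $\sigma$ a *flow* if $\int\sigma\cdot\nabla u=\langle f,u\rangle$ for every Lipschitz function $u$. We use the standard duality relations (see [6, Section 2])

$$\mathrm{MK}=\max\{\langle f,u\rangle:\ \nabla u\in K\}=\inf\{J(\sigma):\ \sigma\text{ is a flow}\}.\tag{2.1}$$

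The maximizers are the Kantorovich potentials. The infimum is unchanged, and is attained, if $J$ is extended to vector measures on $\overline\Omega$ by $\int L(x,\mathrm d\sigma/\mathrm d|\sigma|)\,\mathrm d|\sigma|$ and the constraint is tested against $C^1$ functions. This extension is weakly-$*$ lower semicontinuous, and its minimizers are the *minimal flows*.

Let $V=\nabla H^1(\Omega)\subset L^2(\Omega,\mathbb R^d)$, let $P$ be the orthogonal projection onto $V$, and let $X=V^\perp$.

### 2.2 The algorithm for measure data

The first iteration of ALG2 solves the Neumann problem with datum $f$. We describe its solution through the Neumann heat kernel $p_t$. This kernel is continuous on $\overline\Omega\times\overline\Omega$ and satisfies [8, Theorem 3.2.9]

$$0\le p_t(x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)},\qquad0<t\le1.\tag{2.2}$$

Let $f_t^\pm=\int p_t(\cdot,y)\,\mathrm df^\pm(y)$ and $f_t=f_t^+-f_t^-$. For $t\le1$, (2.2) shows that $\|f_t^\pm\|_2\le Ct^{-d/4}$ and that $f^\pm$ can be transported to $f^\pm_t$ at cost at most $C\sqrt t$. The field $F_t:=\int_t^\infty\nabla f_s\,\mathrm ds$ is the element of $V$ such that $\int F_t\cdot\nabla u=\langle f_t,u\rangle$ for all $u\in H^1$.

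**Lemma 2.1.** *As $t\to0$, $F_t$ converges in $L^1$ to a flow $F$. One has $\|F\|_1\le C$ and $\|F-F_t\|_1\le C\sqrt t$ for $t\le1$. Moreover, $F$ is square integrable on every set at positive distance from the supports of $f^\pm$.*

*Proof.* We use a classical weighted energy estimate (compare [7]). Fix $y$ and $t\le1$, and put $\chi(x)=e^{|x-y|/\sqrt t}$ and $p_s=p_s(\cdot,y)$. Then

$$\frac{\mathrm d}{\mathrm ds}\int p_s^2\chi\le-\int|\nabla p_s|^2\chi+\frac1t\int p_s^2\chi.$$

By (2.2), $\int p_s^2\chi\le Ct^{-d/2}$ for $s\in[t/2,t]$. Hence

$$\int_{t/2}^t\int|\nabla p_s|^2\chi\,\mathrm dx\,\mathrm ds\le Ct^{-d/2}.\tag{2.3}$$

Since $\int\chi^{-1}\le Ct^{d/2}$, the Cauchy–Schwarz inequality gives $\int_{t/2}^t\|\nabla p_s\|_1\,\mathrm ds\le C\sqrt t$. Summing over dyadic intervals and integrating in $y$, we obtain the convergence and the bound on $F-F_t$. Poincaré's inequality gives $\|F_1\|_2\le C$, so $\|F\|_1\le C$. The limit is a flow because $f_t\to f$ weakly.

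Finally, (2.3) bounds $\int_{t/2}^t\|\nabla p_s\|_{L^2(\{|x-y|>a\})}\,\mathrm ds$ by $Ct^{1/2-d/4}e^{-a/(2\sqrt t)}$. For $a>0$ this is summable over dyadic $t$, which proves the last assertion. □

When $f\in L^2$, $F$ is the gradient of the usual variational solution of the Neumann problem.

Fix $r>0$. Starting from $q^0=\sigma^0=0$, ALG2 performs the following operations for $k\ge0$.

- **Step 1:** find $u^{k+1}$, with zero mean, such that the following field is a flow:
$$\tau^k:=\sigma^k+r(\nabla u^{k+1}-q^k).\tag{2.4}$$
- **Step 2:** let $q^{k+1}(x)$ be the Euclidean projection of $\nabla u^{k+1}(x)+\sigma^k(x)/r$ onto $B^*(x)$.
- **Step 3:** set $\sigma^{k+1}=\sigma^k+r(\nabla u^{k+1}-q^{k+1})$.

Step 1 is the Neumann problem (3.9)–(3.10) of [6]. For $k=0$ we take its solution to be given by $r\nabla u^1=F$. Then $\sigma^1-F=-rq^1$ is bounded. By induction, $\sigma^k-F\in L^2$ for all $k\ge1$, and Step 1 has a unique solution in $H^1$, for which

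$$\tau^k-F=(I-P)(\sigma^k-F-rq^k).\tag{2.5}$$

ALG1 replaces Steps 1 and 2 by a joint minimization of the augmented Lagrangian in $(u,q)$. As shown by Rockafellar [19], its multipliers follow a proximal iteration, which we take as their definition:

$$\hat\sigma^0=F,\qquad\hat\sigma^{k}=\operatorname*{argmin}_{\sigma\in F+X}\Big\{J(\sigma)+\frac1{2r}\|\sigma-\hat\sigma^{k-1}\|_2^2\Big\}.\tag{2.6}$$

### 2.3 Almost minimal flows

The next result quantifies the effect of spreading each geodesic over a tube of width $\varepsilon$. A Euclidean version, with an additional logarithm, is [16, Proposition 3.5].

**Proposition 2.2.** *There is $\varepsilon_0\in(0,1]$, depending only on $\Omega$, such that for every $\varepsilon\in(0,\varepsilon_0]$ some $\xi_\varepsilon\in X$ satisfies*

$$J(F+\xi_\varepsilon)\le\mathrm{MK}+C\omega(\varepsilon),\qquad\|\xi_\varepsilon\|_2^2\le C\varepsilon^{1-d}.$$

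*Proof.* Put $t=\varepsilon^2$. We first show that, for all $u\in H^1$ and $q\in K$,

$$\langle f_t,u\rangle\le a+b\|\nabla u-q\|_2,\quad\text{where }a=\mathrm{MK}+C\omega(\varepsilon),\ \ b=C\varepsilon^{(1-d)/2}.\tag{2.7}$$

There are a smooth compactly supported field $Z$ and $\varepsilon_0>0$ such that $x+\varepsilon(Z(x)+\zeta)\in\Omega$ whenever $x\in\overline\Omega$, $|\zeta|\le1$ and $0<\varepsilon\le\varepsilon_0$. To construct $Z$, glue large multiples of the inward vertical directions of the Lipschitz charts with a partition of unity. The displacement is then a finite succession of small steps, each lying in an interior cone.

Let $\rho$ be a smooth probability density with compact support in the open unit ball. Define the smooth function

$$u_\varepsilon(x)=\int\rho(\zeta)\,u\big(x+\varepsilon(Z(x)+\zeta)\big)\,\mathrm d\zeta,\qquad x\in\overline\Omega.$$

Writing $\nabla u=q+e$ and using $q(y)\cdot v\le L(y,v)$, we find

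$$\nabla u_\varepsilon(x)\cdot v\le L(x,v)+C|v|\Big(\omega(\varepsilon)+\varepsilon^{-d}\int_{\Omega\cap B(x,C\varepsilon)}|e|\Big).\tag{2.8}$$

Let $\gamma$ be a minimizing geodesic from $x$ to $y$. Let $\mu(z)$ be $\varepsilon^{-d}$ times the Euclidean length of the part of $\gamma$ inside $B(z,C\varepsilon)$. The arc between the first and last visits to the closure of this ball is minimizing, so its length is at most $C\varepsilon$. Thus $\mu\le C\varepsilon^{1-d}$. Also $\int\mu\le C$, because $\gamma$ has bounded length. It follows that $\|\mu\|_2^2\le C\varepsilon^{1-d}$, and integrating (2.8) along $\gamma$ gives

$$u_\varepsilon(y)-u_\varepsilon(x)\le d_L(x,y)+C\omega(\varepsilon)+C\varepsilon^{(1-d)/2}\|e\|_2.$$

We integrate this against an optimal plan between $f_t^-$ and $f_t^+$, whose cost is at most $\mathrm{MK}+C\varepsilon$. This bounds $\langle f_t,u_\varepsilon\rangle$ by the right-hand side of (2.7).

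It remains to estimate $u-u_\varepsilon$. For a.e. $x$,

$$|u-u_\varepsilon|(x)\le C\varepsilon\Big(1+\int_0^1\!\!\int\rho(\zeta)\,|e|\big(x+s\varepsilon(Z(x)+\zeta)\big)\,\mathrm d\zeta\,\mathrm ds\Big).$$

If $\varepsilon_0$ is small, the maps $x\mapsto x+s\varepsilon(Z(x)+\zeta)$ are injective with Jacobian at least $1/2$. The double integral therefore has $L^2$ norm at most $C\|e\|_2$. Consequently $|\langle f_t,u-u_\varepsilon\rangle|\le C\varepsilon+C\varepsilon^{1-d/2}\|e\|_2$, and (2.7) follows.

By (2.7), the convex set $\{(\nabla u-q,\langle f_t,u\rangle):u\in H^1,\ q\in K\}$ does not meet the open convex set $\{(e,s)\in L^2\times\mathbb R:s>a+b\|e\|_2\}$. The latter projects onto all of $L^2$, so a separating hyperplane cannot be vertical. Hence there is $\sigma\in L^2$ with $\|\sigma\|_2\le b$ and

$$\langle f_t,u\rangle\le a+\int\sigma\cdot(\nabla u-q)\qquad\text{for all }u\in H^1,\ q\in K.$$

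Varying $u$ gives $P\sigma=F_t$, and varying $q$ gives $J(\sigma)\le a$. Take $\xi_\varepsilon=\sigma-F_t=(I-P)\sigma$. Then $\|\xi_\varepsilon\|_2\le b$, and $J(F+\xi_\varepsilon)\le a+\Lambda\|F-F_t\|_1\le a+C\varepsilon$ by Lemma 2.1. □

## 3 Splitting and the proximal algorithm

### 3.1 Setting

In this section $\mathcal H$ is a real Hilbert space and all constants $C$ are absolute. Let $\Phi_1:\mathcal H\to\mathbb R$ be convex and $D$-Lipschitz, and let $\Phi_2$ be proper, convex and lower semicontinuous. We assume that $\Phi=\Phi_1+\Phi_2$ is bounded below and normalize it by $\inf\Phi=0$. The infimum need not be attained. Fix $z_0$ with $\Phi(z_0)<\infty$ and set

$$M^2:=D^2+\Phi(z_0).$$

With $\operatorname{prox}_\Psi=(I+\partial\Psi)^{-1}$, the Douglas–Rachford iteration [17] reads, for $k\ge1$,

$$a_k=\operatorname{prox}_{\Phi_1}(z_{k-1}),\quad g_k=z_{k-1}-a_k,\quad x_k=\operatorname{prox}_{\Phi_2}(a_k-g_k),\quad z_k=x_k+g_k.\tag{3.1}$$

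We write

$$v_k=z_{k-1}-z_k=a_k-x_k,\qquad\delta_k=\|v_k\|,\qquad E_k=\Phi_1(a_k)+\Phi_2(x_k).$$

Then $g_k\in\partial\Phi_1(a_k)$ and $v_k-g_k\in\partial\Phi_2(x_k)$. The Lipschitz assumption gives

$$\|g_k\|\le D,\qquad|E_k-\Phi(x_k)|\le D\delta_k.\tag{3.2}$$

Adding the two subgradient inequalities, we get, for all $\xi,\xi'\in\mathcal H$,

$$\Phi_1(\xi')+\Phi_2(\xi)\ge E_k+\langle v_k,\xi-z_k\rangle+\langle g_k,\xi'-\xi\rangle.\tag{3.3}$$

We also have the identity

$$2\langle v_k,\xi-z_k\rangle=\|z_k-\xi\|^2-\|z_{k-1}-\xi\|^2+\delta_k^2.\tag{3.4}$$

Taking $\xi'=\xi$ and summing yields the familiar estimate (see [9], [20])

$$\sum_{k=n+1}^{n+m}\big(E_k-\Phi(\xi)\big)\le\tfrac12\|z_n-\xi\|^2-\tfrac12\|z_{n+m}-\xi\|^2.\tag{3.5}$$

The choice $k=1$, $\xi=\xi'=z_0$ in (3.3) gives $\Phi(z_0)\ge\delta_1^2-D\delta_1$, so $\delta_1\le2M$.

One may also test against another iterate, as is done for subgradient methods in [21]. With $k=i$ and $(\xi',\xi)=(a_j,x_j)$, inequality (3.3) becomes

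$$\langle v_i,z_j-z_i\rangle\le E_j-E_i+\langle v_i,g_j\rangle-\langle v_j,g_i\rangle.\tag{3.6}$$

Exchanging $i$ and $j$ and adding gives $\langle v_i-v_j,z_i-z_j\rangle\ge0$, that is,

$$\|z_i-z_j\|^2+\|v_i-v_j\|^2\le\|z_{i-1}-z_{j-1}\|^2.$$

Therefore $\|z_{j+m}-z_j\|$ is nonincreasing in $j$ for every $m$, and

$$\|v_{j+1}-v_j\|^2\le\delta_j^2-\delta_{j+1}^2.\tag{3.7}$$

### 3.2 Displacement and residual

We sum (3.6) over a band $0<i-j\le m$. The left-hand side produces squares of displacements. The terms containing $g$ are only linear in these displacements, and the values telescope.

**Lemma 3.1.** *Let $n\ge0$ and $1\le m\le N$ be integers. Suppose that $E_k\ge\lambda$ for $n<k\le n+2N$, and that the mean of $E_k$ over $n<k\le n+N$ is at most $\lambda+Q$. Then, for all $j\ge n+2N$,*

$$\|z_{j+m}-z_j\|^2\le16D^2+\frac{8m^2}{N}\,(Q+D\delta_{n+1}).$$

*Proof.* The interval $(n,n+N]$ contains at least $N/(2m)$ disjoint blocks of $m$ consecutive integers. On one of them, say $(p,p+m]$, the sum of $E_k-\lambda$ is at most $2mQ$. Put $\Delta_j=\|z_{j+m}-z_j\|$ and sum (3.6) over

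$$p<j\le p+N,\qquad j<i\le j+m.$$

Below, $\sum_j$ runs over $(p,p+N]$. We treat the four terms in turn.

By (3.4) with $\xi=z_j$, the left-hand side is at least $\frac12\sum_j\Delta_j^2$.

For each $l\in\{1,\dots,m\}$,

$$\sum_j(E_j-E_{j+l})=\sum_{k=p+1}^{p+l}(E_k-E_{k+N})\le\sum_{k=p+1}^{p+l}(E_k-\lambda)\le2mQ.$$

So the values contribute at most $2m^2Q$.

For fixed $j$, we have $\sum_i\langle v_i,g_j\rangle=\langle z_j-z_{j+m},g_j\rangle\le D\Delta_j$.

In the last term we fix $i$ instead. If $p+m+2\le i\le p+N+1$, then $j$ runs from $i-m$ to $i-1$. The contribution is at most $D\Delta_{i-m-1}$, and $i-m-1\in(p,p+N]$. There are at most $2m$ other values of $i$, and each contributes at most $Dm\delta_{n+1}$.

Altogether,

$$\tfrac12\sum_j\Delta_j^2\le2D\sum_j\Delta_j+2m^2(Q+D\delta_{n+1}).$$

Since $2D\Delta_j\le\frac14\Delta_j^2+4D^2$, the mean of $\Delta_j^2$ over $(p,p+N]$ satisfies the stated bound. We conclude because $\Delta_j$ is nonincreasing and $p+N\le n+2N$. □

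**Proposition 3.2.** *For every $k\ge1$, $\delta_k\le160\,Mk^{-1/2}$.*

*Proof.* We compare one increment with an average of increments, in a quantitative version of the argument of [1]. Let $N\ge16$ be a power of $4$ and let $m=\sqrt N/4$. By (3.2), and by (3.5) with $\xi=z_0$, Lemma 3.1 applies with $n=0$, $\lambda=-D\delta_1$ and $Q=\Phi(z_0)+D\delta_1$. As $Q+D\delta_1\le5M^2$, it gives $\|z_{j+m}-z_j\|\le5M$ for $j\ge2N$.

Divide $(2N,4N]$ into blocks of length $m$. One of them, $(j,j+m]$, satisfies $\delta_{j+1}^2-\delta_{j+m}^2\le m\delta_N^2/N$. For $i$ in this block, (3.7) and the Cauchy–Schwarz inequality give

$$\|v_i-v_{j+1}\|^2\le m^2\delta_N^2/N=\delta_N^2/16.$$

The mean of these $v_i$ is $(z_j-z_{j+m})/m$. Hence $\delta_{4N}\le\delta_{j+1}\le5M/m+\delta_N/4$, or equivalently

$$\sqrt{4N}\,\delta_{4N}\le40M+\tfrac12\sqrt N\,\delta_N.$$

Since $\delta_{16}\le2M$, induction gives $\sqrt N\delta_N\le80M$ for all such $N$. The remaining indices follow from the monotonicity of $\delta_k$ and from $\delta_1\le2M$. □

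### 3.3 The comparison theorem

Consider the proximal point algorithm for the sum $\Phi$:

$$w_0=z_0,\qquad w_k=\operatorname{prox}_\Phi(w_{k-1}),\qquad c_k=w_{k-1}-w_k\in\partial\Phi(w_k),\qquad\Gamma_k=\Phi(w_k).$$

The norms $\|c_k\|$ are nonincreasing, since $\operatorname{prox}_\Phi$ is nonexpansive. The subgradient inequality gives $\|c_k\|^2\le\Gamma_{k-1}-\Gamma_k$. Thus

$$(k-l)\|c_k\|^2\le\Gamma_l\quad(0\le l<k),\qquad\text{and in particular}\quad\|c_k\|\le Mk^{-1/2}.\tag{3.8}$$

Splitting schemes are classically compared with the evolution generated by the sum when the step tends to zero [17]. Here the step is fixed and time tends to infinity.

**Theorem 3.3.** *Let $\Phi_1$ be convex and $D$-Lipschitz, let $\Phi_2$ be proper, convex and lower semicontinuous, and assume that $\inf\Phi=0$ and $\Phi(z_0)<\infty$. Then, for every $k\ge1$,*

$$\|z_k-w_k\|\le CMk^{1/4},\tag{3.9}$$

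$$|\Phi(x_k)-\Gamma_k|\le C\Big(M^2k^{-1/2}+Mk^{-1/4}\,\Gamma_{\lfloor k/2\rfloor}^{1/2}\Big).\tag{3.10}$$

*Proof.* Inequality (3.3) at $\xi=\xi'=w_k$ and the subgradient inequality at $w_k$ read

$$\Gamma_k\ge E_k+\langle v_k,w_k-z_k\rangle,\qquad\Phi(x_k)\ge\Gamma_k+\langle c_k,z_k-g_k-w_k\rangle.\tag{3.11}$$

Adding them and using (3.2), we get $\langle v_k-c_k,z_k-w_k\rangle\ge-D(\delta_k+\|c_k\|)$. Since $z_{k-1}-w_{k-1}=(z_k-w_k)+(v_k-c_k)$, it follows that

$$\|z_k-w_k\|^2\le\|z_{k-1}-w_{k-1}\|^2+2D(\delta_k+\|c_k\|).$$

By Proposition 3.2 and (3.8), the last term is at most $CM^2k^{-1/2}$. Summing gives (3.9).

We turn to (3.10). For $k<16$, both $\Gamma_k$ and $\Phi(x_k)$ lie in $[0,CM^2]$, by (3.2) and (3.3) with $\xi=\xi'=z_0$. So let $k\ge16$ and set

$$n=\lceil3k/4\rceil,\qquad N=\lfloor k/16\rfloor,\qquad m=\lceil N^{3/4}\rceil,$$

$$\kappa=\|c_n\|,\qquad\theta=M^2k^{-1/2}+M\kappa k^{1/4}.$$

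Then $m\le N$, $n+3N\le k$, and $m$ is comparable to $k^{3/4}$. By (3.8), $\kappa^2\le4\Gamma_{\lfloor k/2\rfloor}/k\le4M^2/k$. It therefore suffices to prove that $|\Phi(x_k)-\Gamma_k|\le C\theta$.

*Lower bound.* For $n\le j\le k$, the second inequality in (3.11), together with (3.9), (3.2) and Proposition 3.2, gives

$$\min\{\Phi(x_j),E_j\}\ge\Gamma_k-C\theta=:\lambda.\tag{3.12}$$

The case $j=k$ is the required lower bound.

*Displacement over the last $m$ steps.* We have $\Gamma_n-\Gamma_k\le\langle c_n,w_n-w_k\rangle\le k\kappa^2$. By (3.5) with $\xi=w_n$ and by (3.9), the mean of $E_j$ over $(n,n+N]$ is at most

$$\Gamma_n+\frac{\|z_n-w_n\|^2}{2N}\le\Gamma_k+k\kappa^2+CM^2k^{-1/2}.$$

Since $M\kappa k^{1/4}\le k\kappa^2+M^2k^{-1/2}$, Lemma 3.1 applies with the $\lambda$ of (3.12) and with

$$Q+D\delta_{n+1}\le C(k\kappa^2+M^2k^{-1/2}).$$

We use it for all lags $1,\dots,m$. Because $k-m\ge n+2N$ and $m^2\le Ck^{3/2}$, we obtain

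$$\overline\Delta:=\max_{k-m\le j\le k}\|z_j-z_k\|\le C(M+m\kappa).$$

In particular,

$$\overline\Delta\le CMk^{1/4},\qquad Mk^{-1/2}\,\overline\Delta\le C\theta.\tag{3.13}$$

*Upper bound.* Apply (3.5) on $(k-m,k]$ with $\xi=w_k$. By (3.9) and (3.13), some $j$ in this interval satisfies

$$E_j-\Gamma_k\le\frac{\overline\Delta^2+2\overline\Delta\|z_k-w_k\|}{2m}\le\frac{CMk^{1/4}\,\overline\Delta}{m}\le C\theta.$$

We pass from this index to the last one by (3.6) with $i=k$:

$$E_k\le E_j+\delta_k\overline\Delta+2D\delta_j\le\Gamma_k+C\theta.$$

By (3.2), the same bound holds for $\Phi(x_k)$. □

**Corollary 3.4.** *Under the same assumptions, let $\eta_k=\inf_\xi\{\Phi(\xi)+\|\xi-z_0\|^2/k\}$. Then $\eta_k\to0$ and*

$$\Phi(x_k)+\frac{\|z_k-z_0\|^2}{k}\le C\big(\eta_k+M^2k^{-1/2}\big).$$

*Proof.* The convergence $\eta_k\to0$ follows from $\inf\Phi=0$. The analogue of (3.5) for the proximal sequence, due to Güler [14], is

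$$\sum_{j=1}^k\big(\Gamma_j-\Phi(\xi)\big)\le\tfrac12\|z_0-\xi\|^2-\tfrac12\|w_k-\xi\|^2.$$

As $\Gamma_j$ is nonnegative and nonincreasing, this gives

$$\Gamma_k\le\eta_k,\qquad\|w_k-z_0\|^2\le4k\eta_k.\tag{3.14}$$

We conclude by Theorem 3.3 and Young's inequality, using $\Gamma_0\le M^2$ and $\eta_{\lfloor k/2\rfloor}\le3\eta_k$ for $k\ge2$. □

The term $k^{-1/2}$ in (3.10) cannot be improved, as an example of the type used in [9] shows. In $\mathcal H=\mathbb C$, let $\Phi_1$ be the distance to $\mathbb R$, let $\Phi_2$ be the indicator of $e^{i\vartheta}\mathbb R$, and let $z_0=e^{i\vartheta}$. Then $z_k=\cos^k\vartheta\;e^{i(k+1)\vartheta}$ and

$$\Phi(x_k)=\sin\vartheta\,\cos^{k-1}\vartheta\,|\cos((k+1)\vartheta)|.$$

For large $k$ and $\vartheta=\pi\lfloor\sqrt k\rfloor/(k+1)$, this is at least $ck^{-1/2}$, whereas $\Gamma_k=0$.

## 4 Results

### 4.1 Convergence and rate

We return to the iterates of Section 2.2 and put

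$$\mathcal E_k=J(\tau^k)-\mathrm{MK},\qquad\widehat{\mathcal E}_k=J(\hat\sigma^k)-\mathrm{MK}.$$

Both are nonnegative by (2.1).

**Theorem 4.1.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz domain, $L$ a continuous Finsler metric, and $r>0$. There is $C=C(\Omega,L,r)$ such that, for all probability measures $f^\pm$ on $\overline\Omega$, ALG2 started from zero has the following properties for $k\ge1$.*

1. *The residual satisfies $\|\sigma^k-\tau^k\|_2=r\|\nabla u^{k+1}-q^k\|_2\le Ck^{-1/2}$.*
2. *One has $\|\tau^k-\hat\sigma^k\|_2\le Ck^{1/4}$, and (1.4) holds.*
3. *Both $J(\tau^k)$ and $J(\sigma^k)$ tend to $\mathrm{MK}$. The sequence $(\sigma^k)$ is bounded in $L^1$, and its weak-$*$ cluster points are minimal flows. The sequence $(u^k)_{k\ge2}$ is bounded in $H^1$, and its weak cluster points are Kantorovich potentials.*
4. *If $L$ is $\alpha$-Hölder, $0<\alpha\le1$, and $\beta=\alpha/(\alpha+d-1)$, then*
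$$\mathcal E_k+|J(\sigma^k)-\mathrm{MK}|\le Ck^{-\beta},\qquad\|\tau^k-F\|_2^2\le Ck^{1-\beta}.$$

*Proof.* We use Gabay's identification [12] of ALG2 with a Douglas–Rachford iteration. In $\mathcal H=L^2(\Omega,\mathbb R^d)$, take

$$\Phi_1(\xi)=r\big(J(F+\xi)-\mathrm{MK}\big),\qquad\Phi_2=\text{the indicator of }X,\qquad z_0=0.$$

Then $D=r\Lambda|\Omega|^{1/2}$ is a Lipschitz constant for $\Phi_1$. We have $\inf\Phi=0$ by (2.1) and Proposition 2.2, and $M\le C$ by Lemma 2.1. Set

$$a_k=\sigma^k-F,\qquad g_k=rq^k,\qquad x_k=\tau^k-F,\qquad z_k=x_k+g_k.$$

Step 3 and (2.4) give $a_k+g_k=z_{k-1}$. By Steps 2 and 3, $\sigma^k(x)$ is normal to $B^*(x)$ at $q^k(x)$. Hence $J(\sigma^k)=\int\sigma^k\cdot q^k$, which implies $g_k\in\partial\Phi_1(a_k)$. Finally, (2.5) says that $x_k=\operatorname{prox}_{\Phi_2}(a_k-g_k)$. So (3.1) holds. By (2.6), we also have $w_k=\hat\sigma^k-F$.

Assertions 1 and 2 now follow from Proposition 3.2 and Theorem 3.3.

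For assertion 3, Corollary 3.4 gives $J(\tau^k)\to\mathrm{MK}$ and $\|z_k\|_2=o(\sqrt k)$. By (1.2) the flows $\tau^k$ are bounded in $L^1$, and by lower semicontinuity their cluster points are minimal flows. Assertion 1 transfers these facts to $\sigma^k$.

To treat the potentials, note that $v_k-g_k\in\partial\Phi_2(x_k)=V$ is orthogonal to $x_k$. Therefore $\langle a_k,g_k\rangle=\langle x_k+v_k,g_k\rangle=\langle v_k,z_k\rangle$, and

$$\Big|J(\sigma^k)-\int F\cdot q^k\Big|=\frac{|\langle a_k,g_k\rangle|}{r}\le\frac{\delta_k\|z_k\|_2}{r}\longrightarrow0.$$

Assertion 1 and Poincaré's inequality show that $(u^k)_{k\ge2}$ is bounded in $H^1$. Suppose that $u^{k+1}\rightharpoonup u$ along a subsequence. Then $q^k\rightharpoonup\nabla u$ in $L^2$, and also weakly-$*$ in $L^\infty$, since $K$ is bounded there. Thus $\nabla u\in K$ and $\langle f,u\rangle=\int F\cdot\nabla u=\mathrm{MK}$.

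For assertion 4, Proposition 2.2 gives $\eta_k\le C(\varepsilon^\alpha+\varepsilon^{1-d}/k)$ for all $\varepsilon\le\varepsilon_0$. The choice $\varepsilon=\varepsilon_0k^{-1/(\alpha+d-1)}$ yields $\eta_k\le Ck^{-\beta}$. Since $\beta\le1/2$, Corollary 3.4 and assertion 1 complete the proof. □

If the minimal flow, or the zero-mean Kantorovich potential, is unique, then the whole corresponding sequence converges. We make no such claim without uniqueness.

### 4.2 Optimality of the rate

The examples below belong to the two classes of metrics considered in [6]. Let $\Omega=(0,1)^d$. Let $S$ be the union of the cubes $S^-=[0,\frac14]^d$ and $S^+=[\frac34,1]^d$ with the main diagonal of $\overline\Omega$. Given a continuous nondecreasing function $\varphi$ on $[0,\infty)$ which vanishes only at $0$, we take

$$L(x,v)=\big(1+\varphi(\operatorname{dist}(x,S))\big)\,|v|_\circ$$

in one of two cases.

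- **Polyhedral case:** $|v|_\circ=\sum_i|v_i|$, and $f^\pm$ are smooth probability densities supported in $S^\pm$.
- **Riemannian case:** $|v|_\circ=\sqrt d\,|v|$, and $f^-$, $f^+$ are the Dirac masses at $(\frac14,\dots,\frac14)$ and $(\frac34,\dots,\frac34)$.

**Theorem 4.2.** *In both cases, no minimal flow belongs to $L^1$, and the following holds for every fixed $r>0$.*

1. *If $\varphi(s)=s^\alpha$ with $0<\alpha\le1$, then $L$ is $\alpha$-Hölder and there are $c,C>0$ such that*
$$ck^{-\beta}\le\mathcal E_k\le Ck^{-\beta}\qquad\text{for all }k\ge1.$$
*If moreover $\beta<1/2$, then $\mathcal E_k/\widehat{\mathcal E}_k\to1$.*
2. *For every positive sequence $\epsilon_k\to0$, one can choose $\varphi$ so that $\mathcal E_k\ge\epsilon_k$ for all large $k$.*

*Proof.* Let $\ell(x)=\sum_ix_i$, so that $\ell(v)\le|v|_\circ$. For $x\in\operatorname{spt}f^-$ and $y\in\operatorname{spt}f^+$, consider the broken line from $x$ to $y$ through $(\frac14,\dots,\frac14)$ and $(\frac34,\dots,\frac34)$. It stays in $S$ and has $L$-length $\ell(y)-\ell(x)$. Hence $\mathrm{MK}=\langle f,\ell\rangle$, and every flow $\tau$ satisfies

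$$J(\tau)-\mathrm{MK}=\int_\Omega\big(L(x,\tau)-\ell(\tau)\big)\ge\int_\Omega\varphi(\operatorname{dist}(x,S))\,|\tau|_\circ.\tag{4.1}$$

Let $\Sigma=\{x\in\Omega:3d/8<\ell(x)<5d/8\}$. Testing the flow against the truncation of $\ell$ at these two levels gives

$$\int_\Sigma|\tau|_\circ\ge\int_\Sigma\ell(\tau)=\frac d4.\tag{4.2}$$

Since $S\cap\Sigma$ is negligible, (4.1) and (4.2) show that $J(\tau)>\mathrm{MK}$ for every flow in $L^1$.

The slab $\Sigma$ is at positive distance from $S^\pm$. So for every $s>0$, the set $\{x\in\Sigma:\operatorname{dist}(x,S)<s\}$ has measure at most $Cs^{d-1}$. The integral of $|\tau|_\circ$ over it is at most $Cs^{(d-1)/2}\|\tau\|_{L^2(\Sigma)}$. Choosing $s$ so that this bound equals $d/8$, we deduce from (4.1) and (4.2) that

$$J(\tau)-\mathrm{MK}\ge\frac d8\,\varphi\Big(c\,\|\tau\|_{L^2(\Sigma)}^{-2/(d-1)}\Big).\tag{4.3}$$

By Lemma 2.1, $F\in L^2(\Sigma)$. If $\varphi(s)=s^\alpha$, Theorem 4.1 therefore gives $\|\tau^k\|_{L^2(\Sigma)}^2\le Ck^{1-\beta}$. Since $\alpha(1-\beta)/(d-1)=\beta$, (4.3) yields $\mathcal E_k\ge ck^{-\beta}$. The upper bound is in Theorem 4.1. By (3.14), the same argument shows that $\widehat{\mathcal E}_k$ also has exact order $k^{-\beta}$. When $\beta<1/2$, the right-hand side of (1.4) is $o(k^{-\beta})$, so the ratio tends to $1$.

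For general $\varphi$, Corollary 3.4 gives $\|\tau^k\|^2_{L^2(\Sigma)}\le Ck$. By (4.3), $\mathcal E_k\ge\frac14\varphi(k^{-2})$ for large $k$. It suffices to choose $\varphi$ with $\varphi(k^{-2})\ge4\epsilon_k$ for all $k$. □

### 4.3 Discretization

We finish with the $P_1$ scheme of [6, Section 3.1]. Suppose that $\Omega$ is also polyhedral. Take any conforming simplicial mesh with cells of diameter at most $h\le1$, and a point $x_T$ in each cell $T$. Potentials are continuous and piecewise affine, and vector fields are piecewise constant. A field $\sigma$ is a *discrete flow* if $\int\sigma\cdot\nabla u_h=\langle f,u_h\rangle$ for all discrete potentials $u_h$. Its cost is

$$J_h(\sigma)=\sum_T|T|\,L(x_T,\sigma|_T).$$

Let $\mathrm{MK}_h$ be the minimum of $J_h$ over discrete flows. The discrete ALG2 consists of Steps 1–3 in these spaces, with $B^*(x_T)$ in place of $B^*(x)$ on $T$. We denote by $\Pi_h$ the operator of averaging over cells.

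**Theorem 4.3.** *Let $L$ be $\alpha$-Hölder, $0<\alpha\le1$. Start the discrete ALG2 from $q_h^0=0$ and from a field $\sigma_h^0$ with $\|\sigma_h^0-\Pi_hF\|_2\le R$. Then, for all $k\ge1$,*

$$\|\sigma_h^k-\tau_h^k\|_2\le Ck^{-1/2},\qquad|J_h(\sigma_h^k)-\mathrm{MK}|\le C\big(k^{-\beta}+h^\alpha+|\mathrm{MK}_h-\mathrm{MK}|\big),$$

*where $C$ depends only on $\Omega$, $L$, $r$ and $R$.*

*Proof.* Gradients of discrete potentials are piecewise constant, so $\Pi_h$ maps flows to discrete flows. Jensen's inequality gives

$$J_h(\Pi_h\sigma)\le J(\sigma)+\omega(h)\|\sigma\|_1.\tag{4.4}$$

The field $\tau_h^0=\sigma_h^0+r\nabla u_h^1$ is the orthogonal projection of $\sigma_h^0$ onto the discrete flows. Hence $\|\tau_h^0-\Pi_hF\|_2\le R$.

We repeat the identification in the proof of Theorem 4.1 in the space of piecewise constant fields, with $\tau_h^0$, $J_h$, $\mathrm{MK}_h$ in place of $F$, $J$, $\mathrm{MK}$. Since $J_h(\tau_h^0)\le C$, the constant $M$ is bounded independently of the mesh. Proposition 3.2 gives the first estimate.

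For the second, use $\xi=\Pi_h(F+\xi_\varepsilon)-\tau_h^0$ as a competitor in $\eta_k$. Its norm is at most $\|\xi_\varepsilon\|_2+R$. By (4.4) and Proposition 2.2,

$$\eta_k\le C\big(\varepsilon^\alpha+\varepsilon^{1-d}/k+h^\alpha+|\mathrm{MK}_h-\mathrm{MK}|\big).$$

Take $\varepsilon=\varepsilon_0k^{-1/(\alpha+d-1)}$. Corollary 3.4 bounds the nonnegative quantity $J_h(\tau_h^k)-\mathrm{MK}_h$, and the first estimate allows us to replace $\tau_h^k$ by $\sigma_h^k$. □

If $f\in L^2$, the start $\sigma_h^0=0$ is admissible, with $R=\|F\|_2$. For arbitrary measures, $\sigma_h^0=\Pi_hF$ is admissible with $R=0$. The theorem does not give a mesh-independent bound for the zero start when $F\notin L^2$.

On the regular planar meshes of [6], $\mathrm{MK}_h\to\mathrm{MK}$ by [6, Proposition 3.2]. With either admissible start, an accuracy $\epsilon$ on the transport cost is then reached after $O(\epsilon^{-1/\beta})$ iterations on every sufficiently fine mesh.
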